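# Sharp Error Constants for Log-Determinant Estimation from Matrix Sketches and Quadratic Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-deflated stochastic Lanczos quadrature (DSLQ) estimates $t=\log\det J$, for an $n\times n$ matrix $J\succeq I$, from cheap products with $J$ and expensive quadratic forms with $\log J$. We determine how accurate such a method can be in the worst case. An exact identity for the Gaussian Nyström approximation shows that a shifted Gaussian sketch with $s$ columns leaves an expected squared Frobenius residual of at most $t^2/(4s)$. The exact dominant eigenvectors have the same worst-case guarantee. With $r$ probes, the root mean squared error of DSLQ is therefore at most $t/\sqrt{2rs}$ plus the quadrature error. This halves the published bound, and the constant is sharp. The identity also lowers the variance constant of Gaussian Hutch++ from 16 to its sharp value 4.

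We then consider all adaptive randomized algorithms that use $s$ products and $r$ quadratic forms, where each form is returned as one number with a fixed, arbitrarily small positive tolerance. If the condition number is unrestricted, $rs\to\infty$ and $n/(r+s)\to\infty$, no such algorithm has worst-case relative root mean squared error below $(1-o(1))/\sqrt{2rs}$. Single-pass funNyström++ attains this value, up to the quadrature error.

**Keywords:** Log-determinant, trace estimation, Nyström approximation, Hutch++, minimax lower bounds.

## 1. Introduction

Gaussian likelihoods and information gains in Bayesian inverse problems require the log-determinant of a symmetric positive definite matrix that is often too large to factor. After scaling, the task is to estimate $t=\operatorname{tr}(E)$, where $E=\log J$ and $J\succeq I$. Matrix-free methods have two natural operations with very different costs. A product $Jx$ is cheap, whereas a quadratic form $g^\top Eg$ takes a whole Lanczos run.

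Stochastic Lanczos quadrature [2] uses only quadratic forms. Hutch++ [3] and Nyström++ [4] reduce the variance of trace estimation by first removing a randomized low-rank approximation. Persson and Kressner [5] observed that this approximation can be built from products with $J$ alone, which leads to funNyström++. Their Frobenius-norm bound for general operator monotone functions uses at least two passes over the matrix. Further transfer results appear in [6], and single-pass bounds with additional spectrum-dependent factors appear in [7, 8]. Mbingui, Tambue and Karambal [1] introduced DSLQ, which deflates the range of $(J-I)S$. For a Gaussian sketch $S$ with $s=2k+1$ columns and $r$ probes, they bound its stochastic error by
$$
\frac{t}{\sqrt{rk}}=t\sqrt{\frac{2}{r(s-1)}}. \tag{1}
$$
They state this for the mean absolute error, and their proof gives it for the root mean squared (RMS) error.

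The bound (1) has the same constant as the Hutch++ variance bound [3, Theorem 10], which is the best we know of for this form of deflation. Both proofs combine the oversampling estimate of [9] with the tail estimate of [10, Lemma 7]. The oversampling estimate has been made sharp [11], and approximate formulas for the expected residual are known [12]. However, the two estimates have different extremal matrices, so their combination need not be sharp.

Lower bounds are known for each operation separately. Wimmer, Wu and Zhang [13] treat quadratic forms, and [3, 14, 15] treat products. These results do not cover a method that multiplies by one matrix and takes quadratic forms with its logarithm.

In this paper we find the exact constant in (1), and then the best constant available to any algorithm with the same two operations. The contributions are as follows.

**(i)** For every positive semidefinite (PSD) matrix $M$, we prove that the Gaussian Nyström approximation $\widehat M$ with $s\ge1$ columns satisfies the sharp inequality
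$$
\mathbb E\|M-\widehat M\|_F^2\le\frac{(\operatorname{tr}M)^2}{4s}.
$$
There is no oversampling parameter.

**(ii)** We transfer this inequality to the shifted Gaussian sketch $(J-I)S$. The stochastic RMS error of DSLQ is at most $t/\sqrt{2rs}$, and this is sharp as $n\to\infty$. Single-pass funNyström++ satisfies the same bound with $r$ quadratic forms in place of $r+s$.

**(iii)** We prove a matching lower bound. Suppose that $n\ge8(r+s)$ and that each quadratic form is returned as one number with a fixed positive tolerance. Over matrices of unrestricted condition number, every adaptive algorithm with $s$ products and $r$ forms has worst-case relative RMS error at least
$$
\frac1{\sqrt{2rs}}\Bigl(1-\frac7{(rs)^{1/3}}-\frac{2(r+s)}n\Bigr).
$$

Section 2 defines the model and the estimators. Section 3 proves (i) and (ii), and Section 4 proves (iii).

## 2. Log-determinant estimation from products and quadratic forms

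Throughout, $J\succeq I$ is a real symmetric $n\times n$ matrix, $r,s\ge1$ are integers, and
$$
B=J-I,\qquad E=\log J,\qquad t=\operatorname{tr}E.
$$
A Gaussian matrix has independent $N(0,1)$ entries.

### 2.1 Lanczos quadrature as an oracle

Fix $\eta>0$. A *quadrature oracle* for $J$ is a measurable function $\mathcal I$ on unit vectors such that
$$
|\mathcal I(g)-g^\top Eg|\le\eta. \tag{2}
$$
Gauss–Lanczos quadrature with enough steps is such an oracle. The analysis in [1] uses no other property of it.

An *$(s,r)$-algorithm* is a measurable randomized procedure that computes at most $s$ exact products $Jx$, makes at most $r$ calls to $\mathcal I$, and returns a number $\hat t$. The queries may be interleaved, and each may depend on all earlier answers. The minimax relative error is
$$
\mathcal E_{n,\eta}(s,r)=\inf_{(s,r)\text{-algorithms}}\ \sup_{J\succeq I,\ t\ge1}\ \sup_{\mathcal I}\ \frac{\bigl(\mathbb E(\hat t-t)^2\bigr)^{1/2}}{t}.
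$$
The condition $t\ge1$ keeps the absolute tolerance from dominating the relative error when $J$ is close to $I$.

### 2.2 Projected and Nyström estimators

For $S\in\mathbb R^{n\times s}$ and a PSD matrix $M$, define the Nyström approximation and its residual by
$$
\widehat M=MS(S^\top MS)^\dagger S^\top M,\qquad R(M)=M-\widehat M.
$$
We have $\widehat M=M^{1/2}\Pi M^{1/2}$, where $\Pi$ projects onto $\operatorname{range}(M^{1/2}S)$. It follows that $0\preceq\widehat M\preceq M$, that $R(M)S=0$, and that
$$
x^\top R(M)x=\min_{y\in\mathbb R^s}\,(x-Sy)^\top M(x-Sy). \tag{3}
$$

Let $P$ be the orthogonal projector onto $\operatorname{range}(BS)$, and let $(a_i)$ be an orthonormal basis of this range. Let $v_1,\dots,v_r$ be independent Rademacher vectors, independent of $S$, and put $z_j=(I-P)v_j$. The shifted DSLQ estimator of [1] is
$$
\hat t_{\rm DSLQ}=\sum_i\mathcal I(a_i)+\frac1r\sum_{j=1}^r\|z_j\|^2\,\mathcal I(z_j/\|z_j\|),
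$$
with terms having $z_j=0$ omitted. It is an $(s,r+s)$-algorithm, and its residual matrix is $R_P=(I-P)E(I-P)$.

Put $E_S=\log(I+\widehat B)$, which can be computed from $S$ and $BS$. The single-pass funNyström++ estimator of [5], with Rademacher probes, is
$$
\hat t_{\rm FN}=\operatorname{tr}E_S+\frac1r\sum_{j=1}^r\Bigl(n\,\mathcal I(v_j/\sqrt n)-v_j^\top E_Sv_j\Bigr).
$$
It is an $(s,r)$-algorithm.

## 3. Sharp range-induced and stochastic error analysis

We first compare both residuals with the Nyström residual of $E$, for every sketch. We then bound that residual for a Gaussian sketch.

Let $f:[0,\infty)\to[0,\infty)$ be continuous and operator monotone with $f(0)=0$. Löwner's theorem [16, Chapter V] gives $c\ge0$ and a positive measure $\mu$ such that
$$
f(x)=cx+\int_0^\infty\phi_\tau(x)\,d\mu(\tau),\qquad \phi_\tau(x)=\frac{\tau x}{x+\tau}. \tag{4}
$$
For $f(x)=\log(1+x)$, we have $c=0$ and $d\mu=\tau^{-2}\mathbf 1_{\tau\ge1}\,d\tau$. We also use Ando's inequality [17, Theorem 1]: if $B\succeq C\succeq0$, then
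$$
\|f(B)-f(C)\|_F\le\|f(B-C)\|_F. \tag{5}
$$
Inequality (5) was applied to funNyström in [5]. The next lemma combines it with the classical fact that shorted operators commute with parallel sums [18].

**Lemma 3.1 (Residual comparison).** *For every such $f$, every PSD matrix $B$ and every $S$,*
$$
\|(I-P)f(B)(I-P)\|_F\le\|(I-P)f(B)\|_F\le\|f(B)-f(\widehat B)\|_F\le\|R(f(B))\|_F.
$$

*Proof.* Multiplication by an orthogonal projector does not increase the Frobenius norm. This gives the first inequality. It also gives the second, because the range of $f(\widehat B)$ lies in $\operatorname{range}(BS)$, so $(I-P)f(\widehat B)=0$.

For a PSD matrix $M$, minimization in an eigenbasis gives
$$
x^\top\phi_\tau(M)x=\min_w\bigl\{\tau\|w\|^2+(x-w)^\top M(x-w)\bigr\}.
$$
Take $M=R(B)$ and use (3):
$$
\begin{aligned}
x^\top\phi_\tau(R(B))x&=\min_{w,y}\bigl\{\tau\|w\|^2+(x-w-Sy)^\top B(x-w-Sy)\bigr\}\\
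&=\min_y\,(x-Sy)^\top\phi_\tau(B)(x-Sy).
\end{aligned}
$$
Together with (3) and (4), this shows that
$$
x^\top f(R(B))x\le(x-Sy)^\top f(B)(x-Sy)\qquad\text{for every }y.
$$
Minimizing over $y$ gives $0\preceq f(R(B))\preceq R(f(B))$. The last inequality now follows from (5). $\square$

**Theorem 3.2 (An exact identity for a Gaussian sketch).** *Let $M$ be PSD, let $S\in\mathbb R^{n\times s}$ be Gaussian, and write $R=R(M)$. Then*
$$
s\,\mathbb E\|R\|_F^2+(s-1)\,\mathbb E\operatorname{tr}(R\widehat M)=\mathbb E\bigl[\operatorname{tr}R\cdot\operatorname{tr}\widehat M\bigr]. \tag{6}
$$
*In particular,*
$$
\mathbb E\|M-\widehat M\|_F^2\le\frac{(\operatorname{tr}M)^2}{4s}. \tag{7}
$$

*Proof.* For $\zeta>0$, set
$$
W=(S^\top MS+\zeta I)^{-1},\qquad \widehat M_\zeta=MSWS^\top M,\qquad R_\zeta=M-\widehat M_\zeta.
$$
Consider the vector field $F(S)=R_\zeta MS$ on $\mathbb R^{n\times s}$. It is smooth, and it and its first derivatives grow at most polynomially. Gaussian integration by parts therefore gives
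$$
\mathbb E\operatorname{tr}(S^\top F(S))=\mathbb E\operatorname{div}F(S). \tag{8}
$$

The derivative of $\widehat M_\zeta$ in a direction $D$ is $R_\zeta DWS^\top M+MSWD^\top R_\zeta$. Hence
$$
dF[D]=R_\zeta MD-R_\zeta D\,(WS^\top M^2S)-(MSW)\,D^\top(R_\zeta MS).
$$
On $\mathbb R^{n\times s}$, a map $D\mapsto C_1DC_2$ has trace $\operatorname{tr}C_1\operatorname{tr}C_2$, and a map $D\mapsto C_1D^\top C_2$ has trace $\operatorname{tr}(C_1^\top C_2)$. Thus
$$
\operatorname{div}F=s\operatorname{tr}(R_\zeta M)-\operatorname{tr}R_\zeta\operatorname{tr}\widehat M_\zeta-\operatorname{tr}(R_\zeta\widehat M_\zeta).
$$

For every $S$ we have $0\preceq\widehat M_\zeta\preceq M$, and $\widehat M_\zeta\to\widehat M$ as $\zeta\downarrow0$. Dominated convergence therefore applies to both sides of (8). The left side tends to zero because $S^\top R=0$. Substituting $\operatorname{tr}(RM)=\|R\|_F^2+\operatorname{tr}(R\widehat M)$ on the right gives (6).

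Both $R$ and $\widehat M$ are PSD, so $\operatorname{tr}(R\widehat M)\ge0$. Their traces sum to $\operatorname{tr}M$, so the product of the traces is at most $(\operatorname{tr}M)^2/4$. This proves (7). $\square$

**Corollary 3.3 (Error of DSLQ and funNyström++).** *For a Gaussian sketch,*
$$
\mathbb E\|R_P\|_F^2\le\mathbb E\|(I-P)E\|_F^2\le\mathbb E\|E-E_S\|_F^2\le\frac{t^2}{4s}. \tag{9}
$$
*Moreover, for every oracle satisfying (2),*
$$
\bigl(\mathbb E(\hat t_{\rm DSLQ}-t)^2\bigr)^{1/2}\le\frac t{\sqrt{2rs}}+(s+n)\eta,
\qquad
\bigl(\mathbb E(\hat t_{\rm FN}-t)^2\bigr)^{1/2}\le\frac t{\sqrt{2rs}}+n\eta. \tag{10}
$$

*Proof.* For (9), apply Lemma 3.1 with $f(x)=\log(1+x)$ and then (7) with $M=E$.

For a symmetric matrix $C$ and a Rademacher vector $v$, the form $v^\top Cv$ has mean $\operatorname{tr}C$ and variance
$$
2\Bigl(\|C\|_F^2-\sum_iC_{ii}^2\Bigr). \tag{11}
$$
With exact quadratic forms, both estimators are therefore unbiased conditionally on $S$. Their conditional variances are at most $2\|R_P\|_F^2/r$ and $2\|E-E_S\|_F^2/r$. By (9), each has mean squared error at most $t^2/(2rs)$. Replacing the exact forms by $\mathcal I$ changes the estimators by at most $(s+n)\eta$ and $n\eta$, respectively. $\square$

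**Proposition 3.4 (Sharpness).** *Let $J=I+(e-1)\Pi$, where $\Pi$ is an orthogonal projector of rank $2s$. Then equality holds throughout (9), and every orthogonal projector $P'$ of rank at most $s$ has $\|R_{P'}\|_F^2\ge t^2/(4s)$. If $2s$ divides $n$, then $\Pi$ can be chosen so that, with exact quadratic forms,*
$$
\mathbb E(\hat t_{\rm DSLQ}-t)^2\ge\Bigl(1-\frac{2s}n\Bigr)\frac{t^2}{2rs}.
$$

*Proof.* Here $E=\Pi$ and $t=2s$. The matrix $R_{P'}$ is the identity on $\operatorname{range}(\Pi)\cap\ker P'$, which has dimension at least $s$. Hence $\|R_{P'}\|_F^2\ge s=t^2/(4s)$, which also forces equality in (9).

Now let $\Pi$ average the coordinates within $2s$ equal blocks. Almost surely, $R_P=\Pi-P$ is a projector of rank $s$ with diagonal entries in $[0,2s/n]$. The squares of these entries sum to at most $2s^2/n$. Formula (11) finishes the proof. $\square$

**Remark 3.5 (Other randomized methods).** Take $f(x)=x$, a PSD matrix $M$, a Gaussian sketch, and a budget of $m$ products with $m$ divisible by 4.

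- Hutch++ with $s=m/4$ and $r=m/2$ has variance at most $4(\operatorname{tr}M)^2/m^2$. The bound in [3, Theorem 10] is $16(\operatorname{tr}M)^2/(m-2)^2$.
- Nyström++ with $s=r=m/2$ has variance at most $2(\operatorname{tr}M)^2/m^2$.

The projector in Proposition 3.4 shows that both constants are sharp as $n\to\infty$. Similarly, let $C$ be any real matrix and let $P_C$ project onto $\operatorname{range}(CS)$. Rotational invariance reduces $C$ to its diagonal matrix of singular values, so the randomized range finder satisfies the sharp bound
$$
\mathbb E\|C-P_CC\|_F^2\le\frac{\|C\|_*^2}{4s},
$$
where $\|\cdot\|_*$ is the nuclear norm.

**Remark 3.6 (The shift is necessary).** Suppose that $P$ projects onto $\operatorname{range}(JS)$, which is the other option in [1]. Take $J=I+(e-1)ww^\top$ with $\|w\|=1$. For fixed $s$ and $n\to\infty$,
$$
\|Pw\|\le e\,\|S^\top w\|/\sigma_{\min}(S)\to0\quad\text{in probability}.
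$$
Hence $\mathbb E\|R_P\|_F^2\to t^2$, and the worst-case residual does not decrease with $s$.

## 4. A matching lower bound for adaptive algorithms

### 4.1 The hard instance

Assume $n\ge8(r+s)$. Let $Y,G\in\mathbb R^{n\times s}$ be independent Gaussian matrices, and put $X=YY^\top$ and $H=GG^\top$. For $\theta\in(0,1)$ and a large parameter $L$, define
$$
J=I+e^LX+e^{\theta L}H=I+e^L(X+\epsilon H),\qquad\epsilon=e^{-(1-\theta)L}. \tag{12}
$$
Sylvester's determinant identity gives
$$
t=sL(1+\theta)+\log\det\Bigl([Y,G]^\top[Y,G]+\operatorname{diag}(e^{-L}I_s,e^{-\theta L}I_s)\Bigr). \tag{13}
$$
The last term has a finite limit almost surely as $L\to\infty$. Estimating $t$ therefore amounts to estimating $\theta$.

For $\theta$ near 1, the two random terms in (12) contribute almost equally to $t$. In a product with $J$, however, the first is exponentially larger than the second. We show that it hides the second from all $s$ products, so that only the quadratic forms carry information about $\theta$.

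We use the rounding oracle
$$
\mathcal I(g)=\eta\,\lfloor g^\top Eg/\eta+u\rfloor, \tag{14}
$$
where one offset $u$ is drawn uniformly from $[0,1)$, independently of everything else. It satisfies (2) for every $u$. We call an execution with (12) and (14) the *real run*.

Let $N$ be the orthogonal projector onto $\ker X$. In the *ideal run*, products are taken with $I+e^LX$, and $E$ is replaced in (14) by
$$
\widetilde E=\log\bigl(I+e^L(X+\epsilon NHN)\bigr)=\log(I+e^LX)+\log(I+e^{\theta L}NHN). \tag{15}
$$

By padding and Gram–Schmidt orthogonalization, we may assume that the algorithm makes exactly $r$ quadrature queries and exactly $s$ product queries, and that the product queries are orthonormal. We extend it, with these properties, to all sequences of answers.

### 4.2 The products do not reveal the hidden term

The first lemma is a density form of the adaptive Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [14]. For $V,z\in\mathbb R^{n\times s}$ with $V^\top z$ symmetric positive definite, define
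$$
\Xi(V,z)=z(V^\top z)^{-1}z^\top,\qquad
p(V,z)=c_{n,s}\det(V^\top z)^{(s-n-1)/2}\,e^{-\operatorname{tr}\Xi(V,z)/2},
$$
where $c_{n,s}$ is a normalizing constant. Set $p(V,z)=0$ otherwise.

**Lemma 4.1 (Density of adaptive products).** *Fix a symmetric matrix $D$. Let a deterministic algorithm make orthonormal adaptive product queries $V=[v_1,\dots,v_s]$ to $X+D$, with answers $y=[y_1,\dots,y_s]$. Then $y$ has density $p(V,y-DV)$ with respect to a measure that does not depend on $D$. Moreover, $X=\Xi(V,y-DV)$ almost surely, and $\det(V^\top XV)$ is a product of independent variables with laws $\chi^2_s,\dots,\chi^2_1$.*

*Proof.* Given the earlier answers, symmetry confines $y_j$ to the affine space
$$
\{y_j:\ v_i^\top y_j=v_j^\top y_i\text{ for all }i<j\}.
$$
The reference measure is the iterated Lebesgue measure on these spaces. Define
$$
X^{(1)}=X,\qquad\xi_j=X^{(j)}v_j,\qquad\alpha_j=v_j^\top\xi_j,\qquad X^{(j+1)}=X^{(j)}-\xi_j\xi_j^\top/\alpha_j.
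$$
The difference $y_j-\xi_j$ is determined by $D$ and the earlier answers.

We claim that, given those answers, $X^{(j)}$ is standard Wishart with $s-j+1$ degrees of freedom on $\{v_1,\dots,v_{j-1}\}^\perp$. This holds for $j=1$. If it holds for $j$, write $X^{(j)}=Y'Y'^\top$ with $Y'$ Gaussian on that subspace, and put $w=Y'^\top v_j$. Then:

- $\alpha_j=\|w\|^2$ has law $\chi^2_{s-j+1}$.
- Given $w$, the part of $\xi_j=Y'w$ orthogonal to $v_j$ is $N(0,\alpha_jI_{n-j})$.
- The matrix $X^{(j+1)}=Y'(I-ww^\top/\alpha_j)Y'^\top$ is independent of $(w,\xi_j)$. It is Wishart on $\{v_1,\dots,v_j\}^\perp$ with $s-j$ degrees of freedom.

This proves the claim. It also shows that the conditional density of $\xi_j$ is a constant multiple of
$$
\alpha_j^{(s-n-1)/2}\exp\bigl(-\|\xi_j\|^2/(2\alpha_j)\bigr)\,\mathbf 1_{\alpha_j>0}.
$$

Put $z=y-DV=XV$. The $\alpha_j$ are the Cholesky pivots of $V^\top z$, so their product is $\det(V^\top z)$. Since $X$ has rank $s$, we have $\sum_j\xi_j\xi_j^\top/\alpha_j=X=\Xi(V,z)$. Multiplying the conditional densities gives $p(V,z)$. $\square$

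**Lemma 4.2 (The logarithm under a small congruence).** *If $M\succeq0$ and $\|D\|_F\le1/2$, then*
$$
\bigl\|\log\bigl(I+(I+D)M(I+D)^\top\bigr)-\log(I+M)\bigr\|_F\le4\ell\,\|D\|_F,
$$
*where $\ell=1+\log(1+3\|M\|_2)$.*

*Proof.* For $0\le\tau\le1$, put $M_\tau=(I+\tau D)M(I+\tau D)^\top$. Then $\|M_\tau\|_2\le3\|M\|_2$ and
$$
\dot M_\tau=KM_\tau+M_\tau K^\top,\qquad K=D(I+\tau D)^{-1},\qquad\|K\|_F\le2\|D\|_F.
$$
Work in an eigenbasis of $I+M_\tau$, with eigenvalues $\mu_i\ge1$. By the Daleckii–Krein formula [16, Chapter V], the derivative of $\log(I+M_\tau)$ has entries
$$
\bigl(K_{ij}(\mu_j-1)+(\mu_i-1)K_{ji}\bigr)\frac{\log\mu_i-\log\mu_j}{\mu_i-\mu_j},
$$
where the quotient means $1/\mu_i$ if $\mu_i=\mu_j$. Since $x\log x/(x-1)\le1+\log x$ for $x>1$, each entry has modulus at most $\ell(|K_{ij}|+|K_{ji}|)$. The derivative thus has Frobenius norm at most $4\ell\|D\|_F$. Integrate over $\tau$. $\square$

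The algorithm may use its quadratic forms to choose its products. We handle this dependence by summing over all possible quadrature answers. Essentially only polynomially many in $L$ can occur, whereas $\epsilon$ is exponentially small.

**Proposition 4.3 (Masking).** *Fix $n,r,s$, $\eta>0$ and $\theta\in(0,1)$. For every $(s,r)$-algorithm, the total variation distance between its outputs in the real and ideal runs tends to zero as $L\to\infty$.*

*Proof.* By dominated convergence, we may condition on the random seed and on $G$, which has full column rank almost surely. Constants below may depend on $n,r,s,\eta,\theta,G$, and $L$ is assumed large. We call a quantity *negligible* if its norm is at most $L^C\epsilon$ for such a constant $C$.

*Step 1: Fixing the quadrature answers.* For $a\in\mathbb Z^r$, run the algorithm with its quadrature answers forced to be $\eta a_1,\dots,\eta a_r$. Record its product answers in the form $v_j+e^Ly_j$. This forced run is an algorithm of the kind in Lemma 4.1. Its product queries $V$ and quadrature queries $g_1,\dots,g_r$ are functions of $a$ and $y$. The real and ideal densities of $y$ are
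$$
p_\epsilon=p(V,y-\epsilon HV),\qquad p_0=p(V,y).
$$
The answers determine $X$, which equals
$$
X_\epsilon=\Xi(V,y-\epsilon HV)\ \text{ in the real case},\qquad X_0=\Xi(V,y)\ \text{ in the ideal case}.
$$
Let $N_0$ project onto $\ker X_0$. In the rest of the proof, $E$ is built from $X_\epsilon$ and $\widetilde E$ from $X_0$.

Let $w_\epsilon$ be the probability over $u$ that $\lfloor g_i^\top Eg_i/\eta+u\rfloor=a_i$ for all $i$. Define $w_0$ in the same way from $\widetilde E$. An unforced run has answer string $a$ exactly when all the forced answers are correct. The joint densities of $(a,y)$ in the real and ideal runs are therefore $p_\epsilon w_\epsilon$ and $p_0w_0$.

Two numbers at distance $h$ are rounded differently with probability at most $h/\eta$. Hence
$$
|w_\epsilon-w_0|\le r\|E-\widetilde E\|_2/\eta. \tag{16}
$$

*Step 2: Removing ill-conditioned transcripts.* Call $y$ *good* if
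$$
\|X_0\|_2\le L,\qquad V^\top y\succeq L^{-c}I,\qquad G^\top N_0G\succeq L^{-c}I. \tag{17}
$$
Under the density $p_0$, the matrix $X_0$ has the law of $YY^\top$. The first condition thus fails with probability exponentially small in $L$.

By Lemma 4.1, $\det(V^\top y)$ is a product of $s$ independent chi-squared variables. The same is true of
$$
\frac{\det(Y^\top Y)\det(G^\top N_0G)}{\det(G^\top G)}=\frac{\det([G,Y]^\top[G,Y])}{\det(G^\top G)},
$$
by Gram–Schmidt orthogonalization. Each product has a finite moment of order $-1/4$, so it is below $x$ with probability $O(x^{1/4})$.

When $\|X_0\|_2\le L$, we have $\|V^\top y\|_2\le L$, $\det(Y^\top Y)\le L^s$ and $\|G^\top N_0G\|_2\le\|G\|_2^2$. The determinant bounds then give lower bounds on the smallest eigenvalues. For a sufficiently large constant $c$, the $p_0$-probability that $y$ is not good is therefore $O(L^{-r-1})$, uniformly in $a$.

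*Step 3: Comparing good transcripts.* Let $y$ be good, so that $\|y\|_2=\|X_0V\|_2\le L$. Put
$$
z=y-\epsilon HV,\qquad Y_\epsilon=z(V^\top z)^{-1/2},\qquad Y_0=y(V^\top y)^{-1/2}.
$$
Then $X_\epsilon=Y_\epsilon Y_\epsilon^\top$ and $X_0=Y_0Y_0^\top$. By (17), the matrices being inverted have smallest eigenvalue at least $L^{-c}/2$. Hence $Y_\epsilon-Y_0$ is negligible. The formula for $p$ shows that $p_\epsilon/p_0-1$ is negligible too. We also have $\sigma_{\min}(Y_0)\ge\sigma_{\min}(V^\top Y_0)\ge L^{-c/2}$.

Set $\Gamma=Y_0^\dagger G$ and $\Delta=\operatorname{diag}(I_s,\epsilon I_s)$, and define
$$
T_0=[\,Y_0,\ N_0G\,],
$$
$$
T_\epsilon=\Bigl[(Y_\epsilon+\epsilon G\Gamma^\top)(I+\epsilon\Gamma\Gamma^\top)^{-1/2},\ \ (G-Y_\epsilon\Gamma)(I+\epsilon\Gamma^\top\Gamma)^{-1/2}\Bigr].
$$
The matrix $T_\epsilon\Delta^{1/2}$ is the product of $[Y_\epsilon,\sqrt\epsilon\,G]$ with the orthogonal matrix
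$$
\begin{bmatrix}I&-\sqrt\epsilon\,\Gamma\\ \sqrt\epsilon\,\Gamma^\top&I\end{bmatrix}
\begin{bmatrix}(I+\epsilon\Gamma\Gamma^\top)^{-1/2}&0\\0&(I+\epsilon\Gamma^\top\Gamma)^{-1/2}\end{bmatrix}.
$$
Consequently,
$$
X_\epsilon+\epsilon H=T_\epsilon\Delta T_\epsilon^\top,\qquad X_0+\epsilon N_0HN_0=T_0\Delta T_0^\top.
$$

Since $N_0G=G-Y_0\Gamma$, the difference $T_\epsilon-T_0$ is negligible. The two blocks of $T_0$ have orthogonal ranges, so $\sigma_{\min}(T_0)\ge L^{-c/2}$. Thus $D=(T_\epsilon-T_0)T_0^\dagger$ is negligible, and $T_\epsilon=(I+D)T_0$.

Apply Lemma 4.2 with $M=e^LT_0\Delta T_0^\top$, for which $\ell=O(L)$. It shows that $E-\widetilde E$ is negligible. By (16), so is $w_\epsilon-w_0$.

*Step 4: Summing over the answers.* The total variation distance between the two laws of $(a,y)$ is
$$
\sum_a\int(p_0w_0-p_\epsilon w_\epsilon)_+.
$$
In the ideal run, $\|X\|_2\le L$ implies $0\preceq\widetilde E\preceq2LI$. The strings outside $[0,2L/\eta+1]^r$ therefore contribute at most $\mathbb P(\|X\|_2>L)$.

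There are $O(L^r)$ other strings. For each of them,
$$
(p_0w_0-p_\epsilon w_\epsilon)_+\le p_0\min\bigl\{1,\ |w_0-w_\epsilon|+|1-p_\epsilon/p_0|\bigr\}.
$$
By Steps 2 and 3, its contribution is $O(L^{-r-1}+L^C\epsilon)$. The total tends to zero. Since the output is a function of $(a,y)$, the proposition follows. $\square$

### 4.3 The information in the quadratic forms

Put $d=n-s$, and let $Z$ be the upper left $s\times r$ block of a Haar orthogonal $d\times d$ matrix. The next reduction follows the idea of [13] of revealing the projection of each query onto a hidden random subspace.

**Lemma 4.4 (Reduction to a scale family).** *For every $(s,r)$-algorithm there are randomized maps $\Phi_L$, independent of $\theta$, with the following property. For each $\theta\in(0,1)$, the total variation distance between the ideal output and $\Phi_L(\sqrt\theta\,Z)$ tends to zero as $L\to\infty$.*

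*Proof.* Given $X$, the matrix $NG$ is Gaussian on the $d$-dimensional space $\ker X$. By rotational invariance, we may write (15) as
$$
\widetilde E=\log(I+e^LX)+L\,U\Theta U^\top,\qquad
\Theta=\operatorname{diag}\Bigl(L^{-1}\log(1+e^{\theta L}\sigma_i^2)\Bigr)_{i=1}^s.
$$
Here the $\sigma_i$ are the singular values of a Gaussian $d\times s$ matrix independent of $X$. Given $X$ and the $\sigma_i$, the matrix $U$ is a uniformly random orthonormal $s$-frame in $\ker X$. Almost surely, $\Theta\to\theta I$.

On an input with columns $\omega_1,\dots,\omega_r\in\mathbb R^s$, the map $\Phi_L$ draws $X$, $u$ and the seed, and simulates the algorithm. It answers products with $I+e^LX$. At the quadrature query $g_j$, it chooses a unit vector $q_j\in\ker X$, orthogonal to $q_1,\dots,q_{j-1}$, such that $Ng_j\in\operatorname{span}(q_1,\dots,q_j)$. It then rounds the number
$$
g_j^\top\log(I+e^LX)g_j+L\,\Bigl\|\sum_{i\le j}(q_i^\top g_j)\,\omega_i\Bigr\|^2
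$$
as in (14). With $\omega_i=\Theta^{1/2}U^\top q_i$, this reproduces the ideal run exactly.

Condition on $X,u,\Theta$ and the seed. Identify $\ker X$ with $\mathbb R^d$, and regard $U^\top$ as the first $s$ rows of a Haar orthogonal matrix $O$. The vector $q_j$ is determined by $Oq_1,\dots,Oq_{j-1}$. Given these vectors, Haar invariance makes $Oq_j$ uniform on the unit sphere of their orthogonal complement. Thus $U^\top[q_1,\dots,q_r]$ has the law of $Z$, whatever the conditioned values are.

The ideal output therefore has the law of $\Phi_L(\Theta^{1/2}Z)$, with $\Theta$, $Z$ and the randomness of $\Phi_L$ independent. The matrix $Z$ has a continuous density, given in (18) below. By Scheffé's lemma and dominated convergence, $\Theta^{1/2}Z$ converges to $\sqrt\theta\,Z$ in total variation. $\square$

**Lemma 4.5 (Fisher information).** *If $n\ge8(r+s)$, the Fisher information about $\theta$ in $\sqrt\theta\,Z$ is $I_0/\theta^2$, where*
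$$
I_0\le\frac{rs}2\Bigl(1+\frac{4(r+s)}n\Bigr).
$$

*Proof.* Put $b=d-s-r$ and $\beta=(b-1)/2$. Since $n\ge16$, we have $b\ge3n/4+1$, $b-3\ge5n/8$ and $\beta\ge6$. The density of $Z$ is proportional to
$$
\det(I_r-Z^\top Z)^\beta\,\mathbf 1_{\|Z\|_2<1}; \tag{18}
$$
see [19, Chapter 7]. It is twice continuously differentiable and compactly supported, so the usual score identities hold.

Let $F=Z^\top Z(I-Z^\top Z)^{-1}$. At the true parameter, the first two derivatives of the log-likelihood with respect to $\log\theta$ are
$$
-\frac{rs}2+\beta\operatorname{tr}F\qquad\text{and}\qquad-\beta\operatorname{tr}(F+F^2).
$$
The first has mean zero and the second has mean $-I_0$. Hence $I_0=rs/2+\beta\,\mathbb E\operatorname{tr}F^2$.

Let $G_1\in\mathbb R^{s\times r}$ and $G_2\in\mathbb R^{(b+r)\times r}$ be independent Gaussian matrices, and put $W_i=G_i^\top G_i$. We can realize $Z$ as $G_1(W_1+W_2)^{-1/2}$. Then $F$ is similar to $W_1W_2^{-1}$. For a fixed symmetric matrix $C$,
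$$
\mathbb E[W_1CW_1]=s(s+1)C+s(\operatorname{tr}C)I_r,
$$
and the inverse Wishart moment formula [20] gives
$$
\mathbb EW_2^{-2}=\frac{b+r-1}{b(b-1)(b-3)}\,I_r.
$$
Take $C=W_2^{-1}$ and use $(\operatorname{tr}C)^2\le r\operatorname{tr}C^2$. This yields
$$
I_0\le\frac{rs}2\Bigl(1+\frac{(s+r+1)(b+r-1)}{b(b-3)}\Bigr).
$$
Finally, $s+r+1\le\frac32(r+s)$ and $b+r-1\le n$, so the fraction is at most $3.2(r+s)/n$. $\square$

### 4.4 The minimax error

**Theorem 4.6 (Minimax error with its constant).** *For all $r,s\ge1$, $n\ge8(r+s)$ and $\eta>0$,*
$$
\frac1{\sqrt{2rs}}\Bigl(1-\frac7{(rs)^{1/3}}-\frac{2(r+s)}n\Bigr)\ \le\ \mathcal E_{n,\eta}(s,r)\ \le\ \frac1{\sqrt{2rs}}+n\eta.
$$

*Proof.* The upper bound is (10) for $\hat t_{\rm FN}$. The lower bound is trivial if $rs\le343$, so assume $rs>343$.

Consider an algorithm with worst-case relative RMS error $\rho$. Run it on (12) with the oracle (14), and let $\hat\theta$ be the point of $[0,1]$ nearest to $\hat t/(sL)-1$.

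Fix $\theta\in(0,1)$. By (13), the event
$$
|t/(sL)-1-\theta|\le L^{-1/2}
$$
has probability tending to one. It depends only on $J$. On this event, for large $L$, we have $t\ge1$ and
$$
|\hat\theta-\theta|\le(2+L^{-1/2})\frac{|\hat t-t|}t+L^{-1/2}.
$$
Apply the guarantee of the algorithm conditionally on $J$ and $u$. Since $|\hat\theta-\theta|\le1$ always, we obtain
$$
\limsup_{L\to\infty}\mathbb E(\hat\theta-\theta)^2\le4\rho^2. \tag{19}
$$
The loss is bounded. Proposition 4.3 and Lemma 4.4 therefore give randomized estimators $\hat\theta_L$, based only on $\sqrt\theta\,Z$, that also satisfy (19) for every $\theta\in(0,1)$.

Let $\delta=4(rs)^{-1/3}<1$, and give $\theta$ the prior density
$$
\varpi(\theta)=\frac2\delta\sin^2\Bigl(\frac{\pi(1-\theta)}\delta\Bigr),\qquad1-\delta<\theta<1.
$$
It vanishes at both endpoints and has Fisher information $4\pi^2/\delta^2$. The van Trees inequality [21] bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior information and the average model information. For every $L$, it gives
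$$
\int\mathbb E(\hat\theta_L-\theta)^2\,\varpi(\theta)\,d\theta\ \ge\ \frac1{I_0(1-\delta)^{-2}+4\pi^2\delta^{-2}}\ \ge\ \frac{(1-\delta)^2}{I_0+4\pi^2\delta^{-2}}.
$$
By (19) and the reverse Fatou lemma, the last expression is at most $4\rho^2$. Lemma 4.5 and the inequality $(1+x)^{-1/2}\ge1-x/2$ now give
$$
\rho\sqrt{2rs}\ \ge\ (1-\delta)\Bigl(1+\frac{4(r+s)}n+\frac{8\pi^2}{\delta^2rs}\Bigr)^{-1/2}\ \ge\ 1-\delta-\frac{2(r+s)}n-\frac{4\pi^2}{\delta^2rs}.
$$
The two terms involving $\delta$ sum to $(4+\pi^2/4)(rs)^{-1/3}$, which is less than $7(rs)^{-1/3}$. $\square$

**Remark 4.7 (How far DSLQ can be improved).** The default allocation in [1] is $r=s$, which uses $s$ products and $2s$ quadratic forms. Let $s\to\infty$, $n/s\to\infty$ and $n\eta=o(1/s)$. The worst-case relative RMS errors are then as follows, up to factors $1+o(1)$.

| Quantity | Relative RMS error |
|---|---|
| Bound (1) from [1] | $\sqrt2/s$ |
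| True worst case of DSLQ | $1/(\sqrt2\,s)$ |
| Best algorithm with the same numbers of queries | $1/(2s)$ |

Sharper analysis gains a factor 2. Spending every quadratic form on a probe gains a further factor $\sqrt2$. No further asymptotic gain is possible in this model.

**Remark 4.8 (Scope of the lower bound).** The proof needs $\eta>0$ and lets the condition number tend to infinity. It does not settle the case of exact quadratic forms or of a prescribed condition number. The model also treats a Lanczos run as returning one number. It covers the estimators of Section 2, but not methods that inspect Ritz values, reuse Lanczos bases [22], or apply Lanczos to a preconditioned matrix [8].

## 5. Conclusion

One Gaussian sketch of $J-I$ has the same worst-case expected squared residual, relative to $(\log\det J)^2$, as exact deflation of the dominant eigenvectors of $\log J$. This fact gives the sharp error constant of DSLQ, and the underlying identity gives the sharp variance constants of Gaussian Hutch++ and Nyström++. For algorithms limited to $s$ products and $r$ approximate quadratic forms, on matrices of unrestricted condition number, the optimal relative RMS error is asymptotic to $1/\sqrt{2rs}$ when $rs\to\infty$, $n/(r+s)\to\infty$ and the quadrature error is negligible. A non-adaptive estimator attains it.
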